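\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\brackc}[2]{\lfloor #1\rceil^{#2}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Limits of chattering reduction for memoryless Lipschitz continuous sliding-mode controllers with a critically damped actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic Balance predicts that Lipschitz continuous sliding-mode controllers (LCSMC), acting through a critically damped actuator with time constant $\mu$, chatter with an amplitude of order $\mu^2$. This paper studies how far that order can be improved for a perturbed integrator. The class considered consists of all controllers whose slope is a bounded memoryless function of the output and its derivative, which do not depend on $\mu$, and which reject Lipschitz perturbations exactly when the actuator is absent. Chattering is measured without perturbation, and accuracy under the worst perturbation. Accuracy $O(\mu^2)$ is proved to force sustained oscillations of order $\mu^2$. If the accuracy is relaxed by any factor tending to infinity, the amplitude can be made $o(\mu^2)$. For accuracy $O(\mu^\alpha)$, $1/3<\alpha\le2$, the least radius of practical stability of the full state has the exact order $\mu^{5\alpha/(3\alpha-1)}$. For $\alpha=1/3$, an explicit controller makes the unperturbed loop globally asymptotically and locally exponentially stable for all small $\mu$, so it does not chatter. No better order of accuracy is compatible with exponential stability.
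\end{abstract}

\section{Introduction}\label{Sec1}
\subsection{State of art}
Fast unmodeled dynamics turn an ideal sliding mode into a self-excited oscillation, called chattering. For relay systems of relative degree at least three, the underlying instability goes back to Anosov \cite{Anosov}. Periodic motions were later found for particular continuous and second-order algorithms \cite{BF05,BFPU07}, and Harmonic Balance (HB) is widely used to compare them \cite{PVF,RPU,PV25}.

Mart\'inez-Fuentes, P\'erez-Ventura and Fridman \cite{MPF} applied HB to two Lipschitz continuous sliding-mode controllers (LCSMC). Both integrate a relay, one of a linear sliding variable (LSV) and the other of a terminal switching variable (TSV). For fast actuators $(\mu s+1)^{-2}$ the LSV performs better in their comparison. With gain $k$, its predicted amplitude is close to $2k\mu^2/\pi$ and its average power has order $\mu^3$, although it loses stability when the actuator is slow. This raises the question of how much less chattering another law could produce from the same two measurements.

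The known general results are upper bounds. Homogeneous second-order sliding-mode controllers have error $O(\mu^2)$, even under perturbations \cite{LF10}. Chattering can be suppressed by a boundary layer of sufficiently low slope \cite{Boiko13}, or by a gain that decreases with the state \cite{LU07}. However, a law that tends to zero at the origin cannot reject a persistent perturbation exactly. Lower bounds on the accuracy are available for sampled controllers \cite{ZAFH}, but they do not concern self-excited oscillations. We know of no earlier lower bound on actuator-induced chattering for all exact memoryless LCSMC, and of no controller in this class that improves the order $\mu^2$.

\subsection{Methodology}
The analysis is made in the time domain, without any harmonic approximation. The lower bounds compare two actuators. A short piece of motion observed with one actuator is closed into a loop, and a perturbation is designed to repeat this loop forever with a second actuator. An accurate controller must prevent this, so it must push hard at low speed, and that push excites the first actuator.

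For the upper bounds, a weak reaching law in the spirit of \cite{GH93,LU07} is combined with thin layers of the phase plane in which the full gain is applied. The layers confine the perturbed motion, but unperturbed trajectories cross them too quickly to be much affected.

\subsection{Contribution}
The plant and the actuator are those of \cite{MPF}. The controllers are memoryless, exact and independent of $\mu$, as defined in Section~\ref{Sec2}. The following is proved for small $\mu$.
\begin{itemize}
\item[1.] Accuracy $O(\mu^2)$ forces an amplitude of at least $c\mu^2$ and an average power of at least $c\mu^3$. If the accuracy is relaxed by any factor tending to infinity, amplitude $o(\mu^2)$ is attainable.
\item[2.] For accuracy $M\mu^\alpha$, with $1/3<\alpha\le2$ and $M$ large enough, the least radius of practical stability is $(\mu^{5\alpha}/M)^{1/(3\alpha-1)}$ up to constant factors. The radius is defined with a fixed, sufficiently large overshoot factor. Explicit controllers attain it.
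\item[3.] With accuracy $O(\mu^{1/3})$, chattering can be removed and the loop made locally exponentially stable. The exponent $1/3$ is the best one compatible with exponential stability.
\end{itemize}
The radius in item 2 bounds both the output and the control. For the output amplitude alone, with $1/3<\alpha<2$, the optimal exponent is not determined here.

\subsection{Structure of the paper}
Section~\ref{Sec2} defines the problem and Section~\ref{Sec3} gives two lemmas. The lower bounds are proved in Section~\ref{Sec4}, and the controllers are constructed in Section~\ref{Sec5}. Section~\ref{Sec6} compares the bounds, and Section~\ref{Sec7} concludes.

\section{Problem Statement}\label{Sec2}
\subsection{Ideal Sliding-Modes}
The plant is $\dot x=f+u$, where the perturbation is only assumed to be Lipschitz with $|\dot f|\le\Delta$. The signals $x$ and $y=\dot x$ are measured without noise. In this paper, an \textbf{LCSMC} is any law
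\begin{equation}\label{law}
\dot u=v,\qquad v\in\Phi(x,y)\subset[-k,k],
\end{equation}
where $k>\Delta>0$ and $\Phi$ is upper semicontinuous, with nonempty closed intervals as values. The Filippov regularization \cite{Filippov} of every measurable feedback bounded by $k$ has this form. No symmetry or homogeneity is required. Dividing all signals by $k$, we take
\[
k=1,\qquad 0<\Delta<1 .
\]
An LCSMC is \textbf{exact} if the origin of
\begin{equation}\label{ideal}
\dot x=y,\qquad \dot y\in\Phi(x,y)+[-\Delta,\Delta]
\end{equation}
is globally asymptotically stable. We write $\brackc{s}{p}=|s|^p\sign s$, $s_+=\max(s,0)$ and $\osc=\max-\min$.

\subsection{Real Sliding-Modes}
With the critically damped actuator, (\ref{law}) is connected to
\begin{equation}\label{real}
\dot x=f+\bar u,\qquad \mu\dot{\bar u}=z-\bar u,\qquad \mu\dot z=u-z .
\end{equation}
All solutions extend to $[0,\infty)$. The \textbf{worst-case error} is
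\[
E(\mu)=\sup\,\limsup_{t\to\infty}|x(t)|,
\]
where the supremum is over all admissible $f$ and all solutions. The controller has \textbf{accuracy} $(M,\alpha)$ if $E(\lambda)\le M\lambda^\alpha$ for all sufficiently small $\lambda>0$. For example, a suitably tuned TSV-LCSMC is exact and has $\alpha=2$ \cite{LF10}.

As in \cite{MPF}, chattering is studied for $f=0$. Then $y=\bar u$, the state is $\xi=(x,y,z,u)$, and
\begin{equation}\label{fourth}
\mu^2x^{(4)}+2\mu x^{(3)}+\ddot x=v .
\end{equation}
Three chattering parameters are used.
\begin{itemize}
\item The \textbf{amplitude} $A(\mu)$ is the supremum of $\limsup_{t\to\infty}|x(t)|$ over the unperturbed solutions.
\item The \textbf{average power} $P(\mu)$ is the supremum of $\limsup_{t\to\infty}t^{-1}\int_0^t|x\bar u|$ over the same solutions.
\item The \textbf{radius of practical stability} $R_L(\mu)$, for an overshoot factor $L\ge1$, is the infimum of the $a>0$ with the two properties below. It is $\infty$ if there is no such $a$.
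\end{itemize}
With the norm
\[
\|\xi\|_\mu=\max(|x|,\mu|y|,\mu|z|,\mu|u|),
\]
the first property is that every unperturbed solution with $\|\xi(0)\|_\mu\le a$ satisfies $\|\xi(t)\|_\mu\le La$ for all $t\ge0$. The second is that every unperturbed solution satisfies $\limsup_{t\to\infty}\|\xi(t)\|_\mu\le La$.

This is practical stability in the sense of \cite{LL61}, with a fixed ratio between the two sets. The norm is scaled so that a sinusoidal output of amplitude $A$ and frequency $1/\mu$, as predicted by HB, gives a state of size comparable to $A$. Clearly $A(\mu)\le LR_L(\mu)$.

\section{Preliminaries}\label{Sec3}
\subsection{Repeating a motion by means of the perturbation}
Put $d=\Delta/4$ and $K=16/d^3$.

\begin{lemma}\label{replay}
Let $\Phi$ be exact and $\tau>0$. Let $x$ be a function on $[0,\tau]$ with Lipschitz derivative, such that
\[
|\dot x|\le\tau/K,\qquad |\ddot x|\le d,\qquad |x(0)|>E(K\tau).
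\]
Then every measurable $v(t)\in\Phi(x(t),\dot x(t))$ satisfies
\[
\sign x(0)\int_0^\tau v\,\mathrm dt\le-d\tau .
\]
\end{lemma}

\begin{IEEEproof}
By reflection, assume $x_0=x(0)>0$.

\emph{The sign on the axis.} The inclusion (\ref{ideal}) has no nonzero constant solution, so $\Phi(r,0)$ misses $[-\Delta,\Delta]$ for every $r>0$. By upper semicontinuity it lies on the same side of this interval for all $r>0$. If that were the upper side, solutions with $\dot f=0$ could not leave the open first quadrant, contradicting exactness. Hence $\Phi(x_0,0)\subset[-1,-\Delta)$.

\emph{Closing the curve.} Let $\eta=\tau/K$. Continue $x$ beyond $\tau$, with acceleration at most $d$ in magnitude, in three stages: brake to rest, move from rest to rest, and accelerate so as to arrive at $(x(0),\dot x(0))$. The middle stage covers a distance of at most $\eta\tau+\eta^2/d\le17\eta^2/d^3$. The added time is therefore at most
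\[
2\eta/d+2\sqrt{17}\,\eta/d^2\le16\eta/d^2=d\tau .
\]
This gives a periodic function $\gamma$ with $|\ddot\gamma|\le d$ and period $\theta\in[\tau,(1+d)\tau]$.

For $0\le s\le1$ put $\gamma_s=x_0+s(\gamma-x_0)$. The mean values of the $\theta$-periodic measurable selections of $\Phi(\gamma_s,\dot\gamma_s)$ form an interval $[m_-(s),m_+(s)]$, whose ends are the means of $\min\Phi$ and $\max\Phi$. By Fatou's lemma, $m_-$ is lower and $m_+$ is upper semicontinuous.

\emph{Small means are impossible.} Suppose that a selection $\tilde v$ has mean $m$ with $|m|\le2d$. Then $V(t)=\int_0^t(\tilde v-m)$ is periodic and $|V|\le\theta$. Take the actuator with time constant $\lambda=K\tau$. Its impulse response $G(t)=\lambda^{-2}te^{-t/\lambda}$ satisfies $G(0)=0$ and $\int_0^\infty|\dot G|\le1/\lambda$. Set $u=mt+V$ on $\mathbb R$ and $\bar u=G*u$. Then
\[
|\dot{\bar u}-m|=|\dot G*V|\le\theta/\lambda\le d .
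\]
So $f=\dot\gamma_s-\bar u$ has $|\dot f|\le4d=\Delta$, and $\gamma_s$ is an output of (\ref{law}), (\ref{real}) with time constant $\lambda$. It returns to $x_0$ in every period, contradicting $x_0>E(\lambda)$.

The disjoint relatively open sets $\{m_+<-2d\}$ and $\{m_->2d\}$ thus cover $[0,1]$. The first contains $0$, so it contains $1$. Finally,
\[
\int_0^\tau v\le\theta\,m_+(1)+(\theta-\tau)\le-2d\tau+d\tau ,
\]
as claimed.
\end{IEEEproof}

\subsection{Time spent in a layer}
The next estimate is an elementary case of the van der Corput sublevel bound.

\begin{lemma}\label{sublevel}
Let $\ell\in C^2[t_0,t_1]$ and $B,w>0$. If $\dot\ell\le-B$, the set $\{|\ell|\le w\}$ has measure at most $2w/B$. If $\dot\ell(t)\ge B(t_1-t)$, or if $\ddot\ell\le-B$, it has measure at most $4\sqrt{w/B}$.
\end{lemma}

\begin{IEEEproof}
The first case is immediate. In the second, $\ell$ increases by at least $Bm^2/2$ over any interval of length $m$, which gives the bound $2\sqrt{w/B}$. In the third, split at the maximum of $\ell$ and apply the second case to both parts, reversing time on the right part.
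\end{IEEEproof}

\section{Lower bounds for all exact LCSMC}\label{Sec4}
\subsection{Response from rest}
\begin{theorem}\label{rest}
For every $L\ge1$ there are $c_1,C_1>0$, depending only on $\Delta$ and $L$, with the following property. Let $\Phi$ be exact and $0<a\le c_1\mu^2$. If an unperturbed solution starting at $\xi=(a,0,0,0)$ satisfies $|u(t)|\le La/\mu$ for all $t\ge0$, then
\begin{equation}\label{restbound}
E\big(C_1a^3/\mu^5\big)\ge a/2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put
\[
U=\frac{La}{\mu},\qquad t_1=\frac{5U}{\Delta},\qquad \tau=\frac{KUt_1^2}{\mu^2}.
\]
Then $K\tau=C_1a^3/\mu^5$ with $C_1=25K^2L^3/\Delta^2$. The ratio $q=t_1/\mu$ is at most $5Lc_1/\Delta$, and we may assume $q\le1$. Integrating (\ref{real}) gives $|z|\le Ut/\mu$ and $|y|\le Ut^2/(2\mu^2)$. Hence, on $[0,t_1]$,
\[
|y|\le\tau/K,\qquad |\dot y|\le\tfrac25\Delta q^2,\qquad |x-a|\le Laq^3 .
\]
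Also $\tau/t_1=K\Delta q^2/5$. Choose $c_1$ so small that $|\dot y|\le d$, $x\ge a/2$ and $\tau\le t_1/10$.

If $E(K\tau)<a/2$, Lemma~\ref{replay} applies to each interval $[j\tau,(j+1)\tau]\subset[0,t_1]$. These intervals cover a length of at least $0.9\,t_1$. At the end of the last one,
\[
u\le-0.9\,d\,t_1=-\tfrac98U,
\]
a contradiction.
\end{IEEEproof}

\subsection{Sustained oscillations}
Theorem~\ref{rest} concerns a transient. At higher accuracy, the steady-state output itself must oscillate.

\begin{theorem}\label{sustained}
Let $\Phi$ be exact, with accuracy $(M,\alpha)$ and $4/3<\alpha\le2$. There are $c,C>0$, depending only on $\Delta,M,\alpha$, such that the following holds for all small $\mu$. Every unperturbed solution that never passes through $\xi=0$ satisfies
\[
\osc_Jx\ge c\,\mu^{2\alpha/(3\alpha-4)}
\]
on every time interval $J$ of length $C\mu^{(2\alpha-2)/(3\alpha-4)}$. Every compact set of positive volume contains the initial state of such a solution. In particular, $A(\mu)\ge\frac c2\mu^{2\alpha/(3\alpha-4)}$, and for $\alpha=2$ also $P(\mu)\ge\frac{c^2}{4C}\mu^3$.
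\end{theorem}

\begin{IEEEproof}
Let $\mu\le1$, and let $\delta\in(0,1/6]$ be a small number depending only on $\Delta,M,\alpha$. Define
\[
\rho=\max_{0\le j\le3}|\mu^2x^{(j)}|^{\frac1{4-j}},\qquad
\rho_*=\delta\mu^{\frac{2\alpha-2}{3\alpha-4}}\le\delta\mu .
\]
Note that $\rho=0$ exactly when $\xi=0$.

\emph{Step 1: rescaling.} For $0<r\le\rho_*$ and $t_0\ge0$, let $X(s)=\mu^2r^{-4}x(t_0+rs)$. With $\beta=r/\mu\le\delta$, equation (\ref{fourth}) becomes
\begin{equation}\label{scaled}
X''''+2\beta X'''+\beta^2X''=v .
\end{equation}
Suppose $|X'|,|X''|\le2$ on some interval, and put $\tau=2Kr^3/\mu^2$. There $|\dot x|\le\tau/K$ and $|\ddot x|\le2\delta^2\le d$. Since $K\tau\le2K^2\mu$ is small,
\[
\mu^2r^{-4}E(K\tau)\le\vartheta:=4K^4M\delta^{3\alpha-4}.
\]
Cut the interval into pieces of length $\tau/r\le2K\delta^2$, with one shorter remainder. Lemma~\ref{replay} gives:
\begin{itemize}
\item[$(*)$] On each full piece whose left end $s_i$ has $|X(s_i)|>\vartheta$, the mean of $v\sign X(s_i)$ is at most $-d$.
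\end{itemize}
Both $\vartheta$ and the length of the pieces tend to zero with $\delta$.

\emph{Step 2: escape from a neighborhood of the origin.} Suppose $0<\rho(t_0)\le\rho_*$, and take $r=\rho(t_0)$. Then $\max_{j\le3}|X^{(j)}(0)|=1$. There are absolute constants $s_0,c_0>0$ such that, on $[0,s_0]$,
\[
\tfrac12\le\max_{j\le3}|X^{(j)}|\le2,\qquad |X''''|\le2,\qquad \int_0^{s_0}|X|\ge c_0 .
\]
The first two bounds follow from (\ref{scaled}) for small $s_0$. For the third, the cubic Taylor polynomial of $X$ has $L^1$ norm at least a constant times $s_0^4$, by equivalence of norms on cubics. The Taylor remainder has $L^1$ norm at most $s_0^5$.

Consider
\[
W=\mu^4\big(\dot x\ddot x-xx^{(3)}\big)=r^5(X'X''-XX'''),
\]
which satisfies $|W|\le2\rho^5$. By (\ref{scaled}),
\[
r^{-5}\frac{\mathrm dW}{\mathrm ds}=X''^2-XX''''\ge-Xv-12\delta .
\]
Replacing $X$ by $X(s_i)$ on each piece and using $(*)$ gives
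\[
-\int_0^{s_0}Xv\ge d\int_0^{s_0}|X|-O(\vartheta+K\delta^2).
\]
For small $\delta$, therefore, $W$ increases by at least $dc_0r^5/2$ during a step of duration $s_0r$. Since $|W(t_0)|\le2r^5$, the quantity $\brackc{W}{1/5}$ increases by at least $c_2r$, where $c_2=c_2(\Delta)>0$.

Repeat this step as long as it starts with $\rho\le\rho_*$. At both ends of each step, $\rho\le2\rho_*$ and $|W|^{1/5}\le3\rho_*$. So the total duration is at most $C_2\rho_*$, where $C_2=\max(1,6s_0/c_2)$. Infinitely many steps would force $\rho\to0$ at a finite time. Thus a solution avoiding the origin has $\rho>\rho_*$ somewhere in every closed interval $J$ of length $C_2\rho_*$.

\emph{Step 3: oscillation.} Rescale $J$ to $[0,C_2]$ with $r=\rho_*$, and let $m=\max_{1\le j\le3}\|X^{(j)}\|_\infty$. For every $\eta\in(0,1]$, the standard interpolation inequality gives
\[
m\le\eta\|X''''\|_\infty+C_\eta\osc X .
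\]
By (\ref{scaled}), $\|X''''\|_\infty\le1+m/2$. Hence there is $c_3=c_3(\Delta)\in(0,1/2]$ such that $\osc X\le c_3$ implies $m\le d/10$.

Suppose $\osc X\le c_3$. By Step 2, $|X|>1$ somewhere, so $|X|\ge1/2>\vartheta$ throughout. For small $\delta$, $(*)$ gives $|\int_0^{C_2}v\,\mathrm ds|\ge d/2$. But integrating (\ref{scaled}) bounds this integral by $3m<d/2$. Therefore $\osc_Jx\ge c_3\rho_*^4/\mu^2$, which is the asserted bound. The power estimate follows from $\int_J|x\dot x|\ge(\osc_Jx)^2/4$.

\emph{Step 4: existence.} Let $\mathcal B$ be compact with positive volume. Replace $\Phi$ by the mollification of $\max\Phi$ at scale $1/n$. The resulting smooth vector field on $\mathbb R^4$ has divergence $-2/\mu$. For each integer $j\ge1$, its trajectories from $\mathcal B$ have bounded speed on $[0,j]$, uniformly in $n$.

A trajectory that comes within $\eta<1$ of the origin during $[0,j]$ is within $O(\eta)$ of it at one of $O(1/\eta)$ grid times. By Liouville's formula, the initial states of such trajectories have volume at most $C'_j\eta^3$, with $C'_j$ independent of $n$. Choose $\eta_j>0$ with $\sum_jC'_j\eta_j^3<\operatorname{vol}\mathcal B$. For each $n$, some trajectory from $\mathcal B$ then stays at distance at least $\eta_j$ from the origin on $[0,j]$, for all $j$. A subsequence converges locally uniformly. Its limit avoids the origin and solves the inclusion, by the closure theorem for approximate solutions \cite[\S7]{Filippov}.
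\end{IEEEproof}

\section{LCSMC with layered gain}\label{Sec5}
\subsection{The controller}
Let $\psi$ be an odd function, positive on $(0,\infty)$. For $r>0$ define
\[
h=\psi(r),\qquad T=\frac r{2h},\qquad g=\frac{h^2}r,\qquad w=g^2h .
\]
These are a speed, a time, an acceleration and a layer width attached to the scale $r$. They satisfy $h=2gT$ and $w^2=g^5r$. Assume that
\begin{equation}\label{admissible}
T\text{ and }g\text{ are nondecreasing},\qquad g\le g_0:=\frac{1-\Delta}{48}.
\end{equation}
Then
\begin{equation}\label{doubling}
\sqrt s\,\psi(r)\le\psi(sr)\le s\,\psi(r)\qquad(s\ge1).
\end{equation}
In particular, $\psi$ and $w$ are increasing homeomorphisms of $(0,\infty)$, and $w(2r)\ge\sqrt2\,w(r)$.

For $n\in\mathbb Z$ let $r_n=2^n$, and let a subscript $n$ denote evaluation at $r_n$. Define the open layers
\[
N_n=\Big\{|x|<3r_n,\ \Big|y-\frac{(r_n-x)_+}{T_n}\Big|<w_n\Big\},\quad N=\bigcup_nN_n .
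\]
Each layer follows a line descending to $(r_n,0)$ and then continues along the axis $y=0$. The controller is
\begin{equation}\label{ctrl}
\dot u=-\kappa(x,y)\brackc{\sigma}{0},\qquad \sigma=y+\psi(x),
\end{equation}
\[
\kappa=\begin{cases}1&\text{on }N\cup(-N),\\ \Gamma(|\sigma|)&\text{elsewhere},\end{cases}
\qquad \Gamma(s)=48\,g\big(\psi^{-1}(s)\big),
\]
with $\Gamma(0)=\Gamma(0+)$. The function $\Gamma$ is continuous, nondecreasing and at most $1$. Let $\Phi$ be the smallest upper semicontinuous closed-interval-valued map containing (\ref{ctrl}). It is odd, and its solutions include all Filippov solutions.

By (\ref{doubling}), $\psi(x)\ge h\min(1,x/r)$ for $x\ge0$, and $|\psi(x)|\le h\max(1,|x|/r)$ for all $x$. It follows that $(r-x)_+/T+\psi(x)\ge h$. Therefore
\begin{equation}\label{layer}
\sigma\ge h_n/2,\qquad -w_n\le y\le9h_n\qquad\text{on }\overline{N_n},
\end{equation}
and $\overline N=\{0\}\cup\bigcup_n\overline{N_n}$. The proofs use only $|v|\le1$, the following properties of $v\in\Phi(x,y)$, and their mirror images:
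\begin{equation}\label{props}
\begin{aligned}
v&=-1&&\text{on }N,\\
v&\le-\Gamma(\sigma)&&\text{if }\sigma>0,\\
v&\ge-\Gamma(|\sigma|)&&\text{outside }\overline N .
\end{aligned}
\end{equation}

\subsection{Analysis of perturbed motions}
\begin{theorem}\label{accuracy}
Under (\ref{admissible}), the controller (\ref{ctrl}) is exact, and
\[
E(\mu)\le2\,w^{-1}(8\mu)\qquad\text{for every }\mu>0 .
\]
The ideal loop converges in finite time if $\sum_{n\le0}r_n/w_n<\infty$. Its output converges exponentially if $\sup_{n\le0}r_n/w_n<\infty$.
\end{theorem}

\begin{IEEEproof}
Put $Y=f+u$, $e_1=u-z$ and $e_2=z-\bar u$. Then $Y-y=e_1+e_2$ and
\begin{equation}\label{fast}
\dot e_1=-e_1/\mu+v,\qquad \mu\dot e_2=e_1-e_2 .
\end{equation}
So $|Y-y|$ is bounded, with upper limit at most $2\mu$. In the ideal loop, $Y=y$.

Fix $n$ and omit the subscript. Consider a time interval on which
\begin{equation}\label{standing}
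|x|\le2r,\qquad |Y-y|\le w/4,
\end{equation}
and let $D=Y-(r-x)_+/T$. Whenever $|D|<3w/4$, the point $(x,y)$ lies in $N_n$. At almost all such times, (\ref{layer}) and (\ref{props}) give
\[
\dot D\le-1+\Delta+9h/T=-1+\Delta+18g\le-\tfrac12(1-\Delta).
\]
Suppose $|Y|\le w/2$ at some instant. From then on $D\le w/2$, and so $\dot x\le w$ wherever $x\ge r$. After a further time $t_w=2w/(1-\Delta)$ we have $D\le-w/2$, and so
\begin{equation}\label{inward}
\dot x\le-w/4\qquad\text{wherever }x\ge r .
\end{equation}
The mirror statements hold for $-x$. Note that $wt_w=2g^5r/(1-\Delta)<r$.

\emph{Boundedness.} Suppose $|x(0)|\le r$, $|Y(0)|\le w/2$ and $\sup_t|Y-y|\le w/4$. As long as (\ref{standing}) holds, the estimates above give $|x|\le r+wt_w<2r$ and $|Y|\le3r/T+w/2\le7h$. Hence (\ref{standing}) holds forever. Every solution meets these hypotheses for large $n$. Letting $n\to-\infty$ proves Lyapunov stability of (\ref{ideal}).

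\emph{Contraction.} Suppose (\ref{standing}) holds for all $t\ge t_0$. Within time $16r/w$ there is an instant with $|y|\le w/4$, since otherwise $x$ would move by more than $4r$. At that instant $|Y|\le w/2$. By (\ref{inward}), after another $t_w+4r/w$ we have $|x|\le r$ permanently. Thus the bound $2r_n$ improves to $r_n$ within time $21r_n/w_n$.

For $\mu>0$, this step can eventually be applied to every $n$ with $w_n>8\mu$. The smallest such $n$ gives the bound on $E$. In the ideal loop it applies to every $n$, so $x\to0$ at the stated rates. Since $\dot y$ is bounded, also $y\to0$.
\end{IEEEproof}

\subsection{Analysis of fast-motions}
\begin{theorem}\label{chatter}
There are absolute constants $\varepsilon>0$ and $L_0\ge1$ such that, under (\ref{admissible}), the controller (\ref{ctrl}) has the following properties.
\begin{itemize}
\item[(a)] If $\mu\le\varepsilon T(r)$, then $A(\mu)\le r$ and $P(\mu)\le5r\psi(r)$.
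\item[(b)] If $\mu=\varepsilon T(r)$, then $R_L(\mu)\le r$ for all $L\ge L_0$.
\item[(c)] If $\psi(r)=br$ on $(0,1]$ and $\mu\le\varepsilon/(2b)$, the unperturbed loop is globally asymptotically stable and locally exponentially stable.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $f=0$, so that $\mu\dot y=e_2$. Fix $r$ with $\mu\le\varepsilon T$, and put $\zeta=h/100$. Here $C$ denotes absolute constants, and $\varepsilon\le1/2$ is taken small in terms of them.

In Steps 1 and 2 the motion is assumed to stay in the rectangle
\begin{equation}\label{box}
|x|\le2r,\qquad |y|\le5h .
\end{equation}
There $|\sigma|\le7h$. By (\ref{doubling}) and (\ref{layer}), $\Gamma(|\sigma|)\le Cg$, and only closed layers with $r_n\le196r$ can be met. For these layers,
\begin{equation}\label{sums}
g_n\le Cg,\quad \sum w_n\le Cw,\quad \sum\sqrt{w_n}\le C\sqrt w .
\end{equation}

\emph{Step 1: on any compact time interval $J$ with $e_1\le-\zeta$, the time spent in $\overline N$ is at most $Cg\mu$.}
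By (\ref{fast}), $\dot e_2\le-\zeta/(2\mu)$ wherever $e_2\ge-\zeta/2$. So $J$ splits into consecutive, possibly empty, intervals $J_1,J_2,J_3$, on which respectively
\[
e_2\ge0,\qquad -\zeta/2\le e_2\le0,\qquad e_2\le-\zeta/2 .
\]
With $B=\zeta/(2\mu^2)$, we have $\ddot y\le-B$ on $J_1\cup J_2$ and $\dot y\le-B\mu$ on $J_3$.

Within (\ref{box}), the set $\overline N$ is covered by the strip $|y|\le Cw$ and the sets
\[
\{0\le y\le9h_n,\ |\ell_n|\le w_n\},\qquad \ell_n=y+\frac{x-r_n}{T_n}.
\]
Since $y$ is monotone on each $J_i$, the condition $0\le y\le9h_n$ selects a subinterval of $J_i$. Writing $t_1$ for its right end, on this subinterval we have
\[
\begin{aligned}
\dot\ell_n&=\dot y+y/T_n\ge\dot y\ge B(t_1-t)&&(i=1),\\
\ddot\ell_n&=\ddot y+\dot y/T_n\le-B&&(i=2),\\
\dot\ell_n&\le-B\mu+18g_n\le-B\mu/2&&(i=3).
\end{aligned}
\]
The last line uses $B\mu\ge g/(100\varepsilon)$. Apply Lemma~\ref{sublevel} to $y$ and to every $\ell_n$, and sum using (\ref{sums}). Because $w=g^2h$, the total time is at most
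\[
C\Big(\sqrt{w/B}+\frac w{B\mu}\Big)\le C(g\mu+g^2\mu)\le Cg\mu .
\]

\emph{Step 2: the actuator is only weakly excited.}
Suppose $e_1(t)<-\zeta$, and let $[t_0,t]$ be the longest interval ending at $t$ on which $e_1\le-\zeta$. Either $t_0=0$ or $e_1(t_0)=-\zeta$. By (\ref{props}), $v\ge-Cg$ outside $\overline N$, while $v\ge-1$ everywhere. Step 1 and (\ref{fast}) give
\[
e_1(t)\ge e_1(t_0)e^{-(t-t_0)/\mu}-Cg\mu .
\]
Moreover $Cg\mu\le C\varepsilon h\le\zeta$. Using the mirror estimate, and then the equation for $e_2$, we obtain
\begin{equation}\label{ebound}
\begin{aligned}
|e_1(t)|&\le|e_1(0)|e^{-t/\mu}+2\zeta,\\
|e_2(t)|&\le\big(|e_2(0)|+|e_1(0)|t/\mu\big)e^{-t/\mu}+2\zeta .
\end{aligned}
\end{equation}

\emph{Step 3: contraction.} Let $S=x+Tu$ and
\[
\Omega_r=\{|x|\le r,\ |S|\le r,\ |e_1|\le3\zeta,\ |e_2|\le3\zeta\}.
\]
Start in $\Omega_r$, and consider the longest initial interval on which $|x|,|S|\le1.07r$ and $|y|\le5h$. There (\ref{ebound}) gives $|e_1|,|e_2|\le5\zeta$, so $|y-u|\le h/10$. Since $u=2h(S-x)/r$, it follows that $|y|\le4.4h$.

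If $S\ge3r/4$, then
\[
\sigma\ge2h\Big(\frac34-\frac xr\Big)+\psi(x)-\frac h{10}\ge\frac h4 .
\]
Indeed, the middle expression is at least $0.33h$ for $-1.07r\le x\le0$, at least $0.4h$ for $0\le x\le r$, and at least $0.26h$ for $r\le x\le1.07r$. By (\ref{doubling}), $\psi^{-1}(h/4)\le r/4$, so
\[
\Gamma(h/4)=\frac{48(h/4)^2}{\psi^{-1}(h/4)}\ge12g .
\]
Hence $\dot S=y+Tv\le5h-12gT=-h$ wherever $S\ge3r/4$. By symmetry, $|S|\le r$ throughout the interval, and $|S|\le3r/4$ for $t\ge T/2$. Also
\begin{equation}\label{xfilter}
|T\dot x+x-S|=T|y-u|\le r/20,
\end{equation}
which gives $|x|\le1.05r$. All three defining inequalities of the interval are thus strict, so the interval is $[0,\infty)$.

For $t\ge3T$, (\ref{xfilter}) gives $|x|\le(0.8+0.25e^{-5/2})r\le0.9r$, and (\ref{ebound}) gives $|e_1|,|e_2|\le2.7\zeta$ for small $\varepsilon$. Now $\psi(0.9r)\ge0.9h$, and $x+T(0.9r)u$ is a convex combination of $x$ and $S$. Therefore
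\begin{equation}\label{contract}
\xi(0)\in\Omega_r\ \Longrightarrow\ \xi(t)\in\Omega_{0.9r}\quad\text{for all }t\ge3T .
\end{equation}
For all $t\ge0$, such a solution also satisfies
\begin{equation}\label{over}
|x|\le2r,\qquad |y|,|z|,|u|\le5h .
\end{equation}

\emph{Step 4: conclusion.} Every state lies in $\Omega_{r'}$ for all large $r'$, because $\psi(r')\to\infty$ and $T(r')/r'\to0$. Applying (\ref{contract}) at the scales $0.9^{-j}r$ shows that every solution eventually stays in $\Omega_r$. This proves (a).

If $\mu=\varepsilon T$, then $\mu h=\varepsilon r/2$. The ball $\|\xi\|_\mu\le\varepsilon r/200$ lies in $\Omega_r$, and (\ref{over}) gives $\|\xi\|_\mu\le2r$. This proves (b) with $L_0=400/\varepsilon$.

In case (c), $\mu\le\varepsilon T(r)$ for all $r>0$. For $r\le1$ we have $T=1/(2b)$ and $\Omega_r=r\Omega_1$, where $\Omega_1$ is a bounded neighborhood of the origin. So (c) follows from (\ref{contract}) and (\ref{over}).
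\end{IEEEproof}

\section{Comparison of the bounds}\label{Sec6}
\begin{theorem}\label{main}
Consider exact LCSMC (\ref{law}) in the loop (\ref{real}).
\begin{itemize}
\item[(i)] Let $1/3<\alpha\le2$, $M\ge128g_0^{-5}$ and $L\ge L_0$, and put
\[
\Theta(\mu)=\big(\mu^{5\alpha}/M\big)^{1/(3\alpha-1)} .
\]
Every controller with accuracy $(M,\alpha)$ has $R_L(\mu)\ge c\,\Theta(\mu)$ for all small $\mu$. One such controller has
\[
R_L(\mu),\,A(\mu)\le C\Theta(\mu),\qquad P(\mu)\le C\Theta(\mu)^2/\mu
\]
for all small $\mu$. Here $c,C>0$ depend only on $\Delta,\alpha,L$.
\item[(ii)] There is a controller with $E(\mu)=O(\mu^{1/3})$ whose unperturbed loop is globally asymptotically and locally exponentially stable for all small $\mu$. Conversely, local exponential stability for a single $\mu>0$ implies $\liminf_{\lambda\to0}\lambda^{-1/3}E(\lambda)>0$.
\item[(iii)] If $E(\mu)=O(\mu^2)$, then $A(\mu)/\mu^2$ and $P(\mu)/\mu^3$ are bounded away from zero as $\mu\to0$. Conversely, let $F>0$ satisfy $F(\mu)/\mu^2\to\infty$ as $\mu\to0$. Then some controller with finite-time ideal convergence has $E(\mu)\le F(\mu)$ for all small $\mu$, and $A(\mu)=o(\mu^2)$.
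\end{itemize}
\end{theorem}

\begin{IEEEproof}
For $1/2\le p\le1$ and $0<b\le\sqrt{g_0}$, the function
\begin{equation}\label{family}
\psi(r)=b\min(r^p,r^{1/2})
\end{equation}
satisfies (\ref{admissible}). For $r\le1$ it has $w=b^5r^{5p-2}$ and $T=r^{1-p}/(2b)$.

(i) Let $a$ have the properties defining $R_L(\mu)$, with $\mu\le1$. If $a>c_1\mu^2$, then $a>c_1\Theta(\mu)$, since $\Theta(\mu)\le\mu^2$. Otherwise Theorem~\ref{rest} applies, and the argument of $E$ in (\ref{restbound}) is at most $C_1c_1^3\mu$. For small $\mu$ we get
\[
a/2\le M\big(C_1a^3/\mu^5\big)^\alpha ,
\]
which is $a\ge c\,\Theta(\mu)$.

For the upper bound, take $p=(2\alpha+1)/(5\alpha)$ and $b^5=8(2/M)^{1/\alpha}$. The assumption on $M$ ensures $b\le\sqrt{g_0}$. Theorem~\ref{accuracy} gives $E(\mu)\le2(8\mu/b^5)^\alpha=M\mu^\alpha$ for small $\mu$. The equation $\mu=\varepsilon T(r)$ is solved by
\[
r=(2b\mu/\varepsilon)^{5\alpha/(3\alpha-1)}\le C\Theta(\mu),
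\]
and then $\psi(r)=\varepsilon r/(2\mu)$. Apply Theorem~\ref{chatter}(a) and (b).

(ii) Take $p=1$ in Theorems~\ref{accuracy} and~\ref{chatter}(c). Conversely, local exponential stability gives an $L$ such that $\|\xi(t)\|_\mu\le L\|\xi(0)\|_\mu$ for all small initial states. Then (\ref{restbound}) holds for all small $a$. That is, $E(\lambda)\ge\frac12(\lambda\mu^5/C_1)^{1/3}$ for all small $\lambda$.

(iii) The first claim is Theorem~\ref{sustained} with $\alpha=2$. For the second, replace $F(\mu)$ by $\min(F(\mu),\mu)$. Let $g$ be the least concave majorant of
\[
r\mapsto\min\Big\{g_0,\ \sup_{0<\mu\le\sqrt r}\big(128\mu^2/F(\mu)\big)^{1/5}\Big\}.
\]
Then $g$ is nondecreasing, $g\le g_0$, $g(0+)=0$, and $g(r)/r$ is nonincreasing. So $\psi(r)=\sqrt{rg(r)}$ satisfies (\ref{admissible}).

For small $\mu$, the scale $r=F(\mu)/2$ is at least $\mu^2$, and hence $w(r)^2=g(r)^5r\ge64\mu^2$. Theorem~\ref{accuracy} gives $E(\mu)\le F(\mu)$. Since $F(\mu)\le\mu$, we have $w(r)\ge r^{3/4}$ for small $r$, so the ideal loop converges in finite time. Finally, for each fixed $\delta>0$,
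\[
T(\delta\mu^2)/\mu=\tfrac12\sqrt{\delta/g(\delta\mu^2)}\to\infty\qquad(\mu\to0).
\]
Theorem~\ref{chatter}(a) then gives $A(\mu)\le\delta\mu^2$ for small $\mu$.
\end{IEEEproof}

Table~\ref{tab} lists the guarantees for several members of the family (\ref{family}). For $p=1/2$ the switching curve is that of the TSV, and for $p=1$ it is locally that of the LSV. The last two columns should be compared with the orders $\mu^2$ and $\mu^3$ predicted in \cite{MPF}.

\begin{table}[t]
\caption{Orders of the upper bounds for (\ref{ctrl}), (\ref{family}) as $\mu\to0$}\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
$p$ & Ideal convergence & $E$ & $A$ & $P$\\ \hline
$1/2$ & finite-time & $\mu^2$ & $\mu^2$ & $\mu^3$\\
$8/15$ & finite-time & $\mu^{3/2}$ & $\mu^{15/7}$ & $\mu^{23/7}$\\
$3/5$ & exponential & $\mu$ & $\mu^{5/2}$ & $\mu^4$\\
$4/5$ & asymptotic & $\mu^{1/2}$ & $\mu^5$ & $\mu^9$\\
$1$ & asymptotic & $\mu^{1/3}$ & $0$ & $0$
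\end{tabular}
\end{table}

\begin{remark}
\textit{At second-order accuracy the order $\mu^2$ of the amplitude cannot be improved, but its constant can. With $p=1/2$ one obtains $A\le CM^{-1/5}\mu^2$, without changing $k$ or $\Delta$.}
\end{remark}

\begin{remark}
\textit{By Theorem~\ref{accuracy}, $E(\mu)$ is finite for every $\mu>0$. The divergence observed in \cite{MPF} for the LSV-LCSMC with a slow actuator therefore does not occur with (\ref{ctrl}).}
\end{remark}

\section{Conclusions}\label{Sec7}
For exact memoryless LCSMC with a critically damped actuator, chattering of order $\mu^2$ is the price of second-order accuracy. Exact rejection and finite-time convergence do not force it. When the accuracy is relaxed to order $\mu^\alpha$, $1/3<\alpha\le2$, the least radius of practical stability has order $\mu^{5\alpha/(3\alpha-1)}$. The best order of accuracy compatible with exponential stability is $\mu^{1/3}$.

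The constants in the construction were not optimized, and measurement noise was not considered. The chattering estimates concern $f=0$; under a varying perturbation the guarantee is $E(\mu)$. The optimal exponent of the output amplitude alone remains open for $1/3<\alpha<2$. It is at least $5\alpha/(3\alpha-1)$, and for $\alpha>4/3$ it is at most $2\alpha/(3\alpha-4)$.

\begin{thebibliography}{99}
\bibitem{Anosov} D. V. Anosov, ``On stability of equilibrium points of relay systems,'' \emph{Autom. Remote Control}, vol. 20, no. 2, 1959.
\bibitem{BF05} I. Boiko and L. Fridman, ``Analysis of chattering in continuous sliding-mode controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 9, 2005.
\bibitem{BFPU07} I. Boiko, L. Fridman, A. Pisano, and E. Usai, ``Analysis of chattering in systems with second-order sliding modes,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 11, 2007.
\bibitem{PVF} U. P\'erez-Ventura and L. Fridman, ``Is it reasonable to substitute discontinuous SMC by continuous HOSMC?'' arXiv:1705.09711, 2017.
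\bibitem{RPU} M. Ruderman, A. Pisano, and E. Usai, ``Energy-saving sub-optimal sliding mode control with bounded actuation,'' arXiv:2305.07891, 2023.
\bibitem{PV25} U. P\'erez-Ventura, ``The Bode plots for sliding-mode control design,'' arXiv:2507.16281, 2025.
\bibitem{MPF} C. A. Mart\'inez-Fuentes, U. P\'erez-Ventura, and L. Fridman, ``Chattering analysis of Lipschitz continuous sliding-mode controllers,'' arXiv:2004.00819, 2020.
\bibitem{LF10} A. Levant and L. Fridman, ``Accuracy of homogeneous sliding modes in the presence of fast actuators,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 3, 2010.
\bibitem{Boiko13} I. Boiko, ``Chattering in sliding mode control systems with boundary layer approximation of discontinuous control,'' \emph{Int. J. Syst. Sci.}, vol. 44, no. 6, pp. 1126--1133, 2013.
\bibitem{LU07} H. Lee and V. I. Utkin, ``Chattering suppression methods in sliding mode control systems,'' \emph{Annu. Rev. Control}, vol. 31, no. 2, 2007.
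\bibitem{ZAFH} M. Zapf, B. Andritsch, L. Fridman, and M. Horn, ``Implicit discretization of PID-like sliding-mode control with third-order output accuracy,'' arXiv:2611.17863, 2026.
\bibitem{GH93} W. Gao and J. C. Hung, ``Variable structure control of nonlinear systems: a new approach,'' \emph{IEEE Trans. Ind. Electron.}, vol. 40, no. 1, 1993.
\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{LL61} J. LaSalle and S. Lefschetz, \emph{Stability by Liapunov's Direct Method with Applications}. Academic Press, 1961.
\end{thebibliography}
\end{document}
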